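# On the Number of Denoiser Calls in Plug-and-Play Compressed Sensing with Linear Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gavaskar, Athalye and Chaudhury proved that Plug-and-Play (PnP) regularization with a symmetric linear denoiser of rank $r$ and spectrum in $[0,1]$ recovers a signal in the range of the denoiser from $m\ge r$ noiseless Gaussian measurements. We determine how much of this guarantee survives when the denoiser is a black box that can be applied only $T$ times. Let $r\le m<n$, where $n$ is the signal length. Our lower bounds cover all adaptive randomized algorithms and all sensing matrices drawn in advance, independently of the signal and the denoiser.

Over the full class of denoisers, the minimax relative mean-squared error is $1-m/n$ for $T<r$ and zero for $T\ge r$. For denoisers that are orthogonal projections, exact recovery takes exactly $\tau=\min(r,n-m)$ calls. Our main result is that, for these denoisers, the minimax error is

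$$
(1+o(1))\,\Big(\frac mr-1\Big)\Big/\Big(\prod_{t=0}^{T}\frac{(m-t)(n-r-t)}{(r-t)(n-m-t)}-1\Big)
$$

when $\tau\to\infty$ and $T=o(\tau)$, with the case $m=r$ read as a limit. The formula remains correct up to a constant factor when $T/\tau$ stays bounded away from one. It is attained by Gaussian measurements and a Krylov iteration. In particular, at the threshold $m=r\le n/2$, the best error after $T=o(r)$ calls is asymptotic to $(1-r/n)/(T+1)$.

## 1. Introduction

Compressed sensing asks for a signal $\xi\in\mathbb R^n$, given $m<n$ linear measurements $b=A\xi$. In the PnP approach [2], the missing information comes from a denoiser, which the reconstruction algorithm runs as a subroutine. If the denoiser is a symmetric matrix $W$ with eigenvalues in $[0,1]$, it is the proximal map of a convex function [3]. The corresponding recovery problem is

$$
\text{minimize }\ x^\top(I-W)W^\dagger x\quad\text{subject to }\ Ax=b,\ \ x\in\mathcal R(W),\tag{$P_0$}
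$$

where $\mathcal R(W)$ is the range of $W$. Gavaskar, Athalye and Chaudhury located its threshold.

**Theorem 1.1** ([1, Theorems 2.1 and 2.3]). *Fix such a $W$ of rank $r$ and $\xi\in\mathcal R(W)$, and let $A$ have i.i.d. centered Gaussian entries. If $m\ge r$, then almost surely $A$ is injective on $\mathcal R(W)$ and $\xi$ is the unique minimizer of $(P_0)$. If $m<r$ and $W\xi\ne\xi$, then almost surely $\xi$ is not a minimizer.*

This theorem treats $\mathcal R(W)$ as known. A PnP algorithm, however, learns about its prior only by calling the denoiser. This raises two questions.

1. **Exact recovery:** How many calls does it take to realize the guarantee of Theorem 1.1?
2. **Approximate recovery:** What is the smallest error achievable with $m$ measurements and $T$ calls, if both the algorithm and the sensing ensemble may be redesigned?

We first show that, under the hypotheses of Theorem 1.1 alone, $r-1$ calls can be worthless (Theorem 2.1). We then turn to the denoisers that leave every signal in their range unchanged, namely orthogonal projections. For these we answer the first question exactly (Theorem 2.2). We answer the second up to a factor that tends to one when $T$ is small compared with $r$ and $n-m$ (Theorem 2.4). The lower bound in Theorem 2.4 is the main contribution.

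Section 2 states the results and Section 3 proves them, apart from one density calculation given in the Appendix. Section 4 discusses earlier work and the assumptions.

## 2. Exact and Approximate Recovery

Throughout, $1\le r\le m<n$ and $\tau=\min(r,n-m)$. We write $\Pi_E$ for the orthogonal projection onto a subspace $E$, and $\mathcal N(\cdot)$ for a null space.

A *$T$-call scheme* consists of a random $m\times n$ matrix $A$ and a randomized algorithm. The law of $A$ is arbitrary but does not depend on $(W,\xi)$. The algorithm receives $r$, $A$ and $b=A\xi$, makes at most $T$ adaptively chosen calls $v\mapsto Wv$, and outputs $\hat x$. Its queries and output are arbitrary measurable functions of what it has seen. Define

$$
\mathcal E_{\rm all}(T)=\inf_{\text{schemes}}\ \sup_{W}\ \sup_{0\ne\xi\in\mathcal R(W)}\frac{\mathbb E\|\hat x-\xi\|^2}{\|\xi\|^2},
$$

where $W$ ranges over symmetric matrices of rank $r$ with eigenvalues in $[0,1]$. Let $\mathcal E(T)$ be the same quantity with $W$ restricted to orthogonal projections of rank $r$.

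**Theorem 2.1.** *$\mathcal E_{\rm all}(T)=1-m/n$ for $T<r$, and $\mathcal E_{\rm all}(T)=0$ for $T\ge r$.*

The value $1-m/n$ is the error of $A^\dagger b$ for Gaussian $A$, an estimate that ignores the denoiser. The hard denoisers in the proof nearly annihilate $\xi$. Projections do not have this defect, but exact recovery remains expensive.

**Theorem 2.2.** *For orthogonal projections of rank $r$, Gaussian measurements and $\tau$ calls suffice to recover any given $\xi\in\mathcal R(W)$ almost surely. For every scheme with fewer calls, there is such a pair $(W,\xi)$ on which exact recovery has probability zero.*

For approximate recovery with a projection, observe that a call at $v$ supplies a new linear equation, $\langle v-Wv,\xi\rangle=0$. This suggests the iteration

$$
x_t=\arg\min\big\{\|x\|:\ Ax=b,\ \ \langle x_j-Wx_j,x\rangle=0\ \text{ for } 0\le j<t\big\}.\tag{1}
$$

It is a minimal-error Krylov method of the type introduced by Craig [4], and $x_T$ costs $T$ calls. To describe its error, put

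$$
r_t=r-t,\quad m_t=m-t,\quad p_t=n-r-t,\quad k_t=n-m-t,\quad n_t=n-2t .
$$

Note that $n_t=r_t+p_t=m_t+k_t$, and that all five numbers are at least $\tau-t$ when $t\le\tau$. The next theorem is the two-subspace analogue of a formula of Paquette and Trogdon [5, Theorem 1.2(c)].

**Theorem 2.3.** *Let $W$ be an orthogonal projection of rank $r$, let $0\neq\xi\in\mathcal R(W)$, and let $A$ be Gaussian. For $T<\tau$,*

$$
\frac{\|\xi\|^2}{\|x_T-\xi\|^2}\ \overset{d}{=}\ 1+\sum_{j=0}^{2T}Y_0Y_1\cdots Y_j,\qquad
Y_{2t}=\frac{\chi^2_{m_t}}{\chi^2_{k_t}},\quad Y_{2t+1}=\frac{\chi^2_{p_t}}{\chi^2_{r_t-1}},
$$

*where all the chi-squared variables are independent.*

For $t,T<\tau$, define

$$
\Lambda_t=\frac{m_tp_t}{r_tk_t},\qquad a_t=\frac{n_t}{r_tk_t},\qquad
e(T)=\Big(r\sum_{j=0}^Ta_j\prod_{t<j}\Lambda_t\Big)^{-1}.\tag{2}
$$

Since $\Lambda_t=1+(m-r)a_t$, the sum telescopes when $m>r$:

$$
e(T)=\frac{m/r-1}{\Lambda_0\Lambda_1\cdots\Lambda_T-1}.\tag{3}
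$$

**Theorem 2.4.** *There is an absolute constant $C$ such that, for all $r\le m<n$ and $0\le T\le\tau-4$, the minimax error for projection denoisers satisfies*

$$
\Big(1-\frac{T+1}{\tau}\Big)^{C}e(T)\ \le\ \mathcal E(T)\ \le\ \Big(1-\frac{T+1}{\tau}\Big)^{-C}e(T).
$$

*The upper bound is achieved by (1) with Gaussian measurements.*

These bounds are multiplicative, so they remain informative when the error is exponentially small.

**Corollary 2.5.** *The following hold for projection denoisers.*

1. *If $m=r\le n/2$, $r\to\infty$ and $T=o(r)$, then $\mathcal E(T)\sim(1-r/n)/(T+1)$.*
2. *If $m>r$, $\tau\to\infty$ and $T=o(\sqrt\tau)$, then $\mathcal E(T)\sim(m/r-1)/(\Lambda_0^{T+1}-1)$.*
3. *Fix $\eta\in(0,1)$ and let $m\ge(1+\eta)r$. Suppose the least $T$ with $e(T)\le\varepsilon^2$ is at most $(1-\eta)\tau$. Then it differs from the least $T$ with $\mathcal E(T)\le\varepsilon^2$ by at most a constant depending only on $\eta$.*

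Thus at $m=r\le n/2$, a relative error $\varepsilon$ with $r^{-1/2}\ll\varepsilon\ll1$ costs asymptotically $(1-r/n)\varepsilon^{-2}$ calls. Oversampling by a fixed factor reduces this to $O(\log(1/\varepsilon))$.

## 3. Proofs of Main Results

### 3.1. Proof of Theorem 2.1

Take $A$ Gaussian. With no calls, $A^\dagger b$ has error $1-m/n$. With $r$ calls at independent Gaussian vectors, we almost surely obtain a basis of $\mathcal R(W)$, and Theorem 1.1 gives exact recovery.

Now let $T<r$. Let $Z$ be an $n\times(r-1)$ standard Gaussian matrix, let $\xi$ be an independent uniform unit vector, and put

$$
H=ZZ^\top,\qquad W=\kappa(H+\eta\,\xi\xi^\top),\qquad \kappa>0,\quad 0\le\eta\le1 .
$$

For $\eta>0$, almost surely $W$ has rank $r$ and $\xi\in\mathcal R(W)$. Moreover, $\mathbb P(\|W\|>1)\to0$ as $\kappa\to0$, uniformly in $\eta$. Extend the algorithm arbitrarily to inadmissible inputs. We may assume that its queries are orthonormal. We may also project its output onto the unit ball, so that the loss is at most $4$.

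Condition on $A$, $\xi$ and the algorithm's random seed. Let the columns of $V$ be the first $t<T$ queries, and let $v$ be the next query. The earlier answers determine $HV=WV/\kappa-\eta\xi\xi^\top V$. Given these answers,

$$
H=HV(V^\top HV)^{-1}V^\top H+H',
$$

where $H'$ is Wishart on $\mathcal R(V)^\perp$ with $r-1-t\ge1$ degrees of freedom (compare [11]). To see this, reveal $Z^\top v_i$ and then $Z(Z^\top v_i)$ for each query $v_i$ in turn. These linear observations leave the block of $Z$ on $\mathcal R(V)^\perp\times\mathcal R(Z^\top V)^\perp$ standard Gaussian, and $H'$ is its Gram matrix.

The next answer is therefore $\kappa H'v+y_\eta$, where $y_\eta$ is determined by the history. The vector $H'v$ has a density on $\mathcal R(V)^\perp$ that does not depend on $\eta$. The component of $y_\eta$ in $\mathcal R(V)$ is $V(WV)^\top v$, which for a given history does not depend on $\eta$ either.

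For almost every history generated with $\eta=0$, the matrix $V^\top HV$ is positive definite, so $y_\eta\to y_0$ as $\eta\to0$. Translation is continuous in $L^1$, so the conditional law of the next answer converges in total variation. Coupling the answers one at a time and using dominated convergence gives the same conclusion for the whole transcript.

When $\eta=0$, the transcript depends on $\xi$ only through $b$. Given $A$ and $b$, the vector $\Pi_{\mathcal N(A)}\xi$ has mean zero. The expected loss is thus at least $\mathbb E\|\Pi_{\mathcal N(A)}\xi\|^2\ge1-m/n$. Letting $\eta\to0$ and then $\kappa\to0$ completes the proof. ∎

### 3.2. Proof of Theorem 2.2

We first set up a random instance that is used in all the remaining proofs. Let $U$ be a uniformly random $r$-dimensional subspace, let $W=\Pi_U$, and let $\xi$ be standard Gaussian in $U$. Condition on $A$ and the algorithm's seed. By supplying extra measurements if necessary, we may assume that $A$ has rank $m$. Almost surely, $U\cap\mathcal N(A)=\{0\}$.

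Let $\mathcal F_t$ be generated by $b$ and the answers to the first $t$ queries $v_1,\dots,v_t$. Define

$$
K_t^+=\operatorname{span}_{i\le t}Wv_i,\qquad K_t^-=\operatorname{span}_{i\le t}(I-W)v_i,\qquad K_t=K_t^+\oplus K_t^- .
$$

The algorithm knows $W$ on $K_t$. We may therefore assume that it makes exactly $T$ calls, and that each new query is a unit vector in $K_t^\perp$. Put

$$
M_t=\mathcal R(A^\top)+K_t^-,\qquad N_t=M_t^\perp,\qquad P_t=\Pi_{K_t^\perp},
$$

$$
d_t=\|P_t\xi\|,\qquad E_t=K_t^++\operatorname{span}\xi .
$$

The affine space $L_t=\xi+N_t$ is the solution set of the known linear equations, so it is $\mathcal F_t$-measurable.

**Lemma 3.1.** *For $t<\tau$, almost surely $\dim K_t^\pm=t$, $\dim N_t=k_t$ and $d_t>0$. Moreover:*

*(a) Given $\mathcal F_t$ and $\xi$, the space $U\ominus E_t$ is a uniform $(r_t-1)$-dimensional subspace of $(K_t+\operatorname{span}\xi)^\perp$.*

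*(b) Given $\mathcal F_t$, the signal has a density on $L_t$ proportional to $e^{-\|x\|^2/2}\|P_tx\|^{-p_t}$.*

*Proof.* The case $t=0$ holds by rotation invariance and because $\|\xi\|^2\sim\chi_r^2$. Assume the lemma for some $t\le\tau-2$, and let $v$ be the next query.

The map $P_t$ is injective on the direct sum $N_t\oplus\operatorname{span}\xi$. Indeed, suppose $P_t(y+\alpha\xi)=0$ with $y\in N_t$. Then $y+\alpha\xi\in K_t^+$, so $y\in U\cap\mathcal N(A)=\{0\}$, and $\alpha=0$ because $d_t>0$. Consequently $P_tx$ is parallel to $v$ for at most one $x\in L_t$. By (b), we can almost surely write

$$
v=\cos\theta\,\bar\xi_t+\sin\theta\,v^\circ,\qquad \bar\xi_t=P_t\xi/d_t,\qquad\sin\theta>0,
$$

with $v^\circ\in K_t^\perp$ a unit vector orthogonal to $\bar\xi_t$.

Let $S=(K_t+\operatorname{span}(\xi,v))^\perp$, which has dimension $n_t-2$. By (a), we have $Wv^\circ=cu$ and $(I-W)v^\circ=sw$, where $c,s>0$ and

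$$
u=cv^\circ+s\varphi,\qquad w=sv^\circ-c\varphi,\qquad c^2+s^2=1,\qquad \frac{c^2}{s^2}\sim\frac{\chi^2_{r_t-1}}{\chi^2_{p_t}}.\tag{4}
$$

Here, given $\mathcal F_t$ and $\xi$, the vector $\varphi$ is uniform on the unit sphere of $S$ and independent of $c$.

The call adds $w$ to $K_t^-$ and $\cos\theta\,\bar\xi_t+c\sin\theta\,u$ to $K_t^+$. Hence

$$
E_{t+1}=E_t\oplus\operatorname{span}u,\qquad M_{t+1}=M_t+\operatorname{span}w,\qquad
\frac{d_t^2}{d_{t+1}^2}=1+\frac{\cot^2\theta}{c^2}.\tag{5}
$$

Invariance under rotations of $S$ that fix $\varphi$ gives (a) at time $t+1$.

The space $P_tN_t$ has dimension $k_t\ge2$ and does not contain $\bar\xi_t$, so it is not contained in $\operatorname{span}(\bar\xi_t,v^\circ)$. Some vector of $N_t$ therefore has a nonzero component in $S$. Almost surely it is not orthogonal to $w$, which gives $\dim N_{t+1}=k_t-1$. The induction step for (b) is in the Appendix. ∎

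For $T<\tau$, Lemma 3.1 shows that $\xi$ has a conditional density on an affine space of positive dimension. Thus $\mathbb P(\hat x=\xi)=0$, and Fubini's theorem gives the second assertion of Theorem 2.2.

For the first assertion, query $\tau$ independent Gaussian vectors $g_i$. If $\tau=r$, argue as in Section 3.1. If $\tau=n-m$, note that $\mathcal R(A^\top)+\mathcal N(W)=\mathbb R^n$ almost surely. The vectors $(I-W)g_i$ then almost surely complete the rows of $A$ to a basis, and the inner products of $\xi$ with this basis are known. ∎

### 3.3. Proof of Theorem 2.3

For Gaussian $A$, rotation and scale invariance show that the law of the relative error is the same for every $(W,\xi)$. We may therefore compute it on the random instance.

In iteration (1), $x_t=\Pi_{M_t}\xi$ and the normalized query is $v=P_tx_t/\|P_tx_t\|$. Inductively, $K_t\subseteq M_t$. The angle $\theta=\theta_t$ is then the angle between $\bar\xi_t$ and $M_t\ominus K_t$, and

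$$
\|x_t-\xi\|=d_t\sin\theta_t,\qquad \cot^2\theta_0=Y_0 .
$$

Let $M^\circ=M_t\ominus(K_t\oplus\operatorname{span}v)$. This is an $(m_t-1)$-dimensional subspace of $S$, and $M_{t+1}\ominus K_{t+1}=P_{t+1}M^\circ$. For $y\in M^\circ$ we have the orthogonal decomposition

$$
P_{t+1}y=\langle y,\varphi\rangle\langle\varphi,\bar\xi_{t+1}\rangle\,\bar\xi_{t+1}+\big(y-\langle y,\varphi\rangle\varphi\big).
$$

Maximizing the ratio of the lengths of the two terms gives

$$
\cot^2\theta_{t+1}=\langle\varphi,\bar\xi_{t+1}\rangle^2\,Y_{2t+2},\qquad
Y_{2t+2}:=\frac{\|\Pi_{M^\circ}\varphi\|^2}{1-\|\Pi_{M^\circ}\varphi\|^2}.
$$

Set $Y_{2t+1}=s^2/c^2$. By (4), the $Y_j$ are independent and have the stated laws.

Since $\bar\xi_{t+1}$ is proportional to $c\sin\theta_t\,\bar\xi_t-\cos\theta_t\,u$, we have

$$
\langle\varphi,\bar\xi_{t+1}\rangle^2=Y_{2t+1}\cot^2\theta_t\ d_{t+1}^2/d_t^2 .
$$

It follows that $D_t:=\|\xi\|^2\cot^2\theta_t/d_t^2$ equals $Y_0\cdots Y_{2t}$. In particular $D_t>0$, so each query is well defined. Finally, using (5),

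$$
\frac{\|\xi\|^2}{\|x_t-\xi\|^2}=\frac{\|\xi\|^2}{d_t^2}+D_t,\qquad
\frac{\|\xi\|^2}{d_{t+1}^2}=\frac{\|\xi\|^2}{d_t^2}+D_t+D_tY_{2t+1}.
$$

Summing from $d_0=\|\xi\|$ proves the theorem. ∎

### 3.4. Proof of Theorem 2.4

Below, $C$ denotes absolute constants that may change from line to line. Put

$$
\lambda=\sum_{t=0}^T\frac1{\tau-t}\le-\ln\Big(1-\frac{T+1}\tau\Big).
$$

**Upper bound.** Let $X_0=1$ and $X_j=Y_0\cdots Y_{j-1}$. For weights $\omega_j$ summing to one, Cauchy–Schwarz gives $1/\sum X_j\le\sum\omega_j^2/X_j$. Choose $\omega_j$ proportional to $1/\mathbb E[X_j^{-1}]$ and use $\mathbb E[1/\chi_k^2]=1/(k-2)$. Theorem 2.3 yields

$$
\frac{\|\xi\|^2}{\mathbb E\|x_T-\xi\|^2}\ \ge\ \sum_{j=0}^{2T+1}\frac1{\mathbb E[X_j^{-1}]}
=\sum_{j=0}^T\frac{n_j-2}{k_j}\prod_{t<j}\frac{(m_t-2)(p_t-2)}{k_t(r_t-1)} .
$$

The $j$th term on the right equals $ra_j\prod_{t<j}\Lambda_t$ multiplied by

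$$
\Big(1-\frac2{n_j}\Big)\prod_{t<j}\Big(1-\frac2{m_t}\Big)\Big(1-\frac2{p_t}\Big)\ge \exp(-C\lambda).
$$

Comparison with (2) proves the upper bound.

**Lower bound.** Consider an arbitrary algorithm on the random instance. For iteration (1) we had $K_t^+\subseteq M_t$, which makes the conditional law of $\xi$ spherically symmetric in $L_t$. Other queries can destroy this symmetry. The main point is that the resulting distortion accumulates slowly, whatever the queries are.

For a subspace $E\subseteq U$ with orthonormal basis $(f_i)$, define

$$
\gamma_t(E)=\sum_i\min\big\{\|y-f_i\|^2:\ y\in M_t,\ \Pi_Ey=f_i\big\}
=\operatorname{tr}\big[(\Pi_E\Pi_{M_t}|_E)^{-1}\big]-\dim E .
$$

This is the sum of the squared tangents of the principal angles between $E$ and $M_t$. It is finite because $U\cap N_t=\{0\}$. The first expression shows that it increases with $E$. We track the two quantities

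$$
G_t=\mathbb E\,\gamma_t(E_t),\qquad h_t=1+p_t\,\mathbb E[d_t^{-2}].
$$

Their initial values are $G_0=k_0/(m-2)$ and $h_0=(n-2)/(r-2)$.

**Lemma 3.2.** *For $t\le\tau-5$,*

$$
G_{t+1}\le\max\Big\{\frac{m_t-3}{m_t-4},\ \frac{(r_t-1)k_t}{(p_t-2)(m_t-4)}\Big\}\,G_t+\frac{k_t(n_t-3)}{(m_t-4)(p_t-2)} .
$$

*Proof.* Condition on $\mathcal F_t$ and $\xi$. Since $\dim M_t=m+t$ and $S$ has codimension $2t+2$, we can fix a subspace $M^\circ\subseteq M_t\cap S$ of dimension $m_t-2$. Put $\varphi^\circ=\Pi_{M^\circ}\varphi$ and $B=\|\varphi^\circ\|^{-2}$. Writing $\varphi$ as a normalized Gaussian vector gives, for each fixed $z\in S\ominus M^\circ$,

$$
\mathbb E[B-1]=\frac{k_t}{m_t-4},\qquad
\mathbb E[B\langle z,\varphi\rangle]=0,\qquad
\mathbb E[B\langle z,\varphi\rangle^2]=\frac{\|z\|^2}{m_t-4}.\tag{6}
$$

Let $f$ belong to an orthonormal basis of $E_t$, and let $y$ be its minimizer in the definition of $\gamma_t(E_t)$. The vector $y-f$ is orthogonal to $E_t$. By minimality it is also orthogonal to $M_t\cap E_t^\perp$, which contains $K_t^-$ and $M^\circ$. Thus

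$$
y=f+\alpha v^\circ+z,\qquad z\in S\ominus M^\circ,\qquad \|y-f\|^2=\alpha^2+\|z\|^2 .
$$

Set $\ell=-c\alpha/s$ and

$$
y'=y+\big(\ell-\langle z,\varphi\rangle\big)B\varphi^\circ-\frac\alpha s\,w\ \in M_{t+1}.
$$

Since $(\alpha/s)w=\alpha v^\circ+\ell\varphi$, the vector $y'-f$ lies in $S$ and is orthogonal to $\varphi$. It is therefore orthogonal to $E_{t+1}$, so $y'$ is feasible for $f$ at time $t+1$. Its cost is

$$
\|y'-f\|^2=\|z\|^2+\big(\ell-\langle z,\varphi\rangle\big)^2B-\ell^2 .
$$

By (4) and (6), the expected cost is

$$
\frac{m_t-3}{m_t-4}\|z\|^2+\frac{(r_t-1)k_t}{(p_t-2)(m_t-4)}\,\alpha^2 .
$$

It remains to treat the new basis vector $u$ of $E_{t+1}$. Take $y'=(B\varphi^\circ+cw)/s\in M_{t+1}$. Since $\varphi=su-cw$, we have $y'-u=(B\varphi^\circ-\varphi)/s$. This vector is orthogonal to $E_{t+1}$ and has squared length $(B-1)/s^2$, whose mean is the last term in the lemma. Summing the costs and averaging completes the proof. ∎

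**Lemma 3.3.** *For $t\le\tau-4$, every $\mathcal F_t$-measurable estimate satisfies*

$$
\mathbb E\|\hat x-\xi\|^2\ge k_t/h_t .\tag{7}
$$

*For any choice of the next query,*

$$
\mathbb E\frac1{d_t^2\sin^2\theta}\le\frac{1}{k_t-3}\Big(h_t+\frac{G_t}{k_t-1}\Big).\tag{8}
$$

*Proof.* Introduce $\beta=\chi^2_{p_t}/d_t^2$, using a new independent chi-squared variable. Then $\mathbb E(1+\beta)=h_t$. The conditional density of $\beta$ is a constant multiple of $d_t^{p_t}\beta^{p_t/2-1}e^{-\beta d_t^2/2}$, which cancels the power in Lemma 3.1(b). Hence, given $\mathcal F_t$ and $\beta$, the signal is Gaussian on $L_t$ with covariance

$$
(I+\beta Q)^{-1},\qquad Q=\Pi_{N_t}P_t|_{N_t}.
$$

The eigenvalues $q_i$ of $Q$ lie in $(0,1]$. The conditional mean-squared error is therefore at least $k_t/(1+\beta)$, and Jensen's inequality gives (7).

On $N_t$ we have $P_t=I-\Pi_{K_t^+}$. The operators $\Pi_{N_t}\Pi_{K_t^+}|_{N_t}$ and $\Pi_{K_t^+}\Pi_{N_t}|_{K_t^+}$ have the same nonzero eigenvalues. Consequently,

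$$
\sum_i(q_i^{-1}-1)=\gamma_t(K_t^+)\le\gamma_t(E_t).\tag{9}
$$

Write $k=k_t$. Let $\nu_1\ge\dots\ge\nu_k$ be the nonzero eigenvalues of the conditional covariance of $P_t\xi$. Their reciprocals are the numbers $(1+\beta)+(q_i^{-1}-1)$.

Now $d_t\sin\theta$ is the length of the projection of $P_t\xi$ onto $v^\perp$. By Cauchy interlacing, the largest $k-1$ covariance eigenvalues of this projection are at least $\nu_2,\dots,\nu_k$, respectively. A noncentral chi-squared variable stochastically dominates the central one. So, with independent standard Gaussians $g_i$ and all sums over $2\le i\le k$,

$$
\mathbb E\Big[\frac1{d_t^2\sin^2\theta}\,\Big|\,\mathcal F_t,\beta\Big]
\le\mathbb E_g\frac1{\sum\nu_ig_i^2}
\le\mathbb E_g\frac{\sum g_i^2/\nu_i}{(\sum g_i^2)^2}
=\frac{\sum1/\nu_i}{(k-1)(k-3)} .
$$

The second inequality is Cauchy–Schwarz. By (9), the last numerator is at most $(k-1)(1+\beta)+\gamma_t(E_t)$. Averaging gives (8). ∎

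We now combine the lemmas. Let $t<T$. Equations (4) and (5), with $\mathbb E[c^{-2}]=(n_t-3)/(r_t-3)$, give

$$
(r_t-3)\,\mathbb E[d_{t+1}^{-2}]=(n_t-3)\,\mathbb E\frac1{d_t^2\sin^2\theta}-(h_t-1).
$$

All terms are finite by induction. Substituting (8), we obtain

$$
h_{t+1}\le\frac{m_t(p_t-1)}{(r_t-3)(k_t-3)}\,h_t+\frac{n_t-4}{r_t-3}
+\frac{(p_t-1)(n_t-3)}{(r_t-3)(k_t-1)(k_t-3)}\,G_t .\tag{10}
$$

Each dimension appearing here is at least $\tau-t\ge5$. Reducing one of them by at most four changes it by a factor of at most $1+20/(\tau-t)$.

Put $J_t=1+p_tG_t/k_t^2$. We have $\Lambda_t\ge1$ and

$$
\frac{n_t}{m_tk_t}=\frac1{m_t}+\frac1{k_t}\le\frac2{\tau-t}.
$$

The value of $G_0$ and Lemma 3.2 therefore give

$$
J_0\le1+\frac C\tau,\qquad J_{t+1}\le\Big(1+\frac C{\tau-t}\Big)J_t .
$$

Hence $J_t\le\exp(C\lambda)$ for $t\le T$.

Next put $\mu_t=h_t/k_t$. The value of $h_0$ and inequality (10) give

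$$
\mu_0\le\Big(1+\frac C\tau\Big)a_0,\qquad
\mu_{t+1}\le\Big(1+\frac C{\tau-t}\Big)\big(\Lambda_{t+1}\mu_t+a_{t+1}J_t\big).
$$

On the other hand, $\sigma_t=1/(r\,e(t))$ satisfies

$$
\sigma_0=a_0,\qquad \sigma_{t+1}=\Lambda_{t+1}\sigma_t+a_{t+1}.
$$

This follows from (3) when $m>r$ and from (2) when $m=r$. Comparing the two recursions yields $\mu_T\le\exp(C\lambda)\,\sigma_T$. By (7),

$$
\mathbb E\|\hat x-\xi\|^2\ge\exp(-C\lambda)\,r\,e(T).
$$

This holds for every $A$ and every seed. Since $\mathbb E\|\xi\|^2=r$, the worst-case relative mean-squared error of the scheme is at least $\exp(-C\lambda)\,e(T)$. ∎

### 3.5. Proof of Corollary 2.5

In the first two cases, Theorem 2.4 gives $\mathcal E(T)\sim e(T)$, and $ra_j\sim n/(n-m)$ uniformly for $j\le T$. In the first case all $\Lambda_t$ equal one. In the second, $\prod_{t<j}\Lambda_t=\Lambda_0^j\exp(O(T^2/\tau))$. Both claims now follow from (2).

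In the third case $\Lambda_t\ge m/r$, so $e(T+1)\le e(T)/(1+\eta)$. For large $\tau$ and $T\le(1-\eta/2)\tau$, the ratio $\mathcal E(T)/e(T)$ lies between two positive constants depending only on $\eta$. A bounded shift of $T$ absorbs these constants. If $\tau$ is bounded in terms of $\eta$, the claim holds because both call counts are at most $\tau$. ∎

## 4. Discussion

### 4.1. Relation to Existing Work

Oymak, Recht and Soltanolkotabi [8] study the trade-off between measurements and iterations for projected gradient descent. Liu et al. [9] give recovery bounds for a PnP iteration. These works analyze particular algorithms.

The upper-bound side of our analysis follows established ideas. Paquette and Trogdon [5] obtain exact error laws for Krylov methods on Wishart matrices. The independent angles in Section 3.3 are of the kind found in the Jacobi matrix model of Edelman and Sutton [6].

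The rate $1/\Lambda_0$ appears in the work of Lacotte and Pilanci [7] on least squares with a sketched preconditioner. They prove it optimal among methods whose iterates lie in the span of preconditioned gradients, with the dimension tending to infinity before the iteration count. Celentano, Montanari and Wu [10] prove sharp estimation bounds for a broad class of first-order methods, also at a fixed number of iterations. Theorem 2.4 permits arbitrary queries and a number of calls proportional to the dimension.

The closest lower bounds for unrestricted algorithms concern matrix–vector products. Braverman et al. [11], Dereziński, Epperly and Meyer [12], and Shamir [13] bound the number of products needed to solve linear systems in terms of the condition number. The explicit bound in [12, Theorem 1.1] is within a factor of about four in the number of products, and uses a dimension polynomially larger than that number. When convergence is geometric, a constant factor in the query count changes the error by a power. In our setting, Theorem 2.4 determines the error itself to a factor $1+o(1)$ for all $T=o(\tau)$. We know of no earlier bound of this precision for the present problem.

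The use of an invariant random matrix whose unexplored part retains its form is taken from [11, 14]. Theorem 2.1 is related to the rank-testing lower bound of Sun et al. [15]. The auxiliary variable in Lemma 3.3 is the standard Gaussian scale-mixture device. The additional ingredients here are the exact conditional density in Lemma 3.1 and the control of its distortion in Lemma 3.2.

### 4.2. Role of the Assumptions

The lower bounds apply to every sensing ensemble drawn in advance, including the Rademacher and randomized Hadamard matrices considered in [1]. We prove the matching upper bounds for Gaussian matrices, noiseless data and exact arithmetic.

Black-box access is essential. If a basis of $\mathcal R(W)$ is supplied, no calls are needed. Our results also do not cover sensing matrices designed after calling the denoiser, or denoisers built from $b$.

### 4.3. Closing Remarks and Future Work

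The factor in Theorem 2.4 deteriorates to a power of $\tau$ as $T$ approaches $\tau$. We do not know whether iteration (1) is exactly minimax for all finite $n,m,r,T$. It would also be useful to interpolate between Theorems 2.1 and 2.4 for denoisers whose nonzero eigenvalues lie in $[a,1]$, and to find the corresponding sharp formula for noisy measurements.

## Appendix. An Auxiliary Calculation

We prove the induction step for Lemma 3.1(b), in the notation of Section 3.2. Condition on $\mathcal F_t$. Encode the answer to the query $v$ by the vector $\psi\in K_t^\perp\cap v^\perp$ defined by

$$
v-\psi=\frac{w}{s\sin\theta}.
$$

The answer and $\psi$ determine each other, because $(I-W)v=(v-\psi)/(1+\|\psi\|^2)$.

Let $\Phi(x,\psi)=\langle x,v-\psi\rangle$ for $x\in L_t$. Given $\xi=x$, the vector $\psi$ lies on the hyperplane $\Phi(x,\cdot)=0$, which is a translate of $S$. Its component in $S$ is $\sqrt R\,\varphi/\sin\theta$, where $R=c^2/s^2$.

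By (4), $R$ has density proportional to $R^{(r_t-3)/2}(1+R)^{-(n_t-1)/2}$. Polar coordinates in $S$ show that the density of $\psi$ on the hyperplane is

$$
(\sin\theta)^{n_t-2}\,R^{-(p_t-1)/2}(1+R)^{-(n_t-1)/2},\tag{11}
$$

up to a constant depending only on the dimensions. The definition of $\psi$ and equation (5) give

$$
1+R=(1+\|\psi\|^2)\sin^2\theta,\qquad R=\|\psi\|^2\,\frac{d_{t+1}^2}{d_t^2},\qquad \|\nabla_\psi\Phi\|=d_t\sin\theta .
$$

Thus (11) equals

$$
\frac{\omega(\psi)}{\|\nabla_\psi\Phi\|}\cdot\frac{\|P_tx\|^{p_t}}{\|P_{t+1}x\|^{p_t-1}},
$$

where $\omega$ depends only on $\psi$. Multiplying by the density at time $t$, we find that the joint law of $(\xi,\psi)$ on $\{\Phi=0\}$ is proportional to

$$
e^{-\|x\|^2/2}\,\|P_{t+1}x\|^{-p_{t+1}}\,\omega(\psi)\ \frac{dx\,d\mathcal H(\psi)}{\|\nabla_\psi\Phi\|},
$$

where $\mathcal H$ denotes surface measure on a slice.

By the coarea formula,

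$$
\frac{dx\,d\mathcal H(\psi)}{\|\nabla_\psi\Phi\|}=\frac{d\psi\,d\mathcal H(x)}{\|\nabla_x\Phi\|}
$$

wherever both gradients are nonzero. Indeed, both sides are surface measure on $\{\Phi=0\}$ divided by $\|\nabla\Phi\|$.

The gradient $\nabla_\psi\Phi$ does not vanish on $\{\Phi=0\}$, since that would force $P_tx=0$, which is impossible on $L_t$. The gradient $\nabla_x\Phi=\Pi_{N_t}(v-\psi)$ is almost surely nonzero, as shown in Section 3.2, and does not depend on $x$. Therefore, given $\psi$, the signal has a density proportional to $e^{-\|x\|^2/2}\|P_{t+1}x\|^{-p_{t+1}}$ on $L_t\cap w^\perp=L_{t+1}$. ∎
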